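# COMPOSITE ESTIMATION WITH RANDOM WEIGHTS: NEARLY EXACT NORMALITY FOR BOUNDED DATA IN NEARLY LINEAR DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Composite estimation regards a vector of initial estimators as the response in a linear model that is Gaussian only asymptotically. We study the cost of making such a model Gaussian in finite samples when the initial estimators are averages. First, for $n$ i.i.d. $d$-vectors from an unknown distribution with standardized norm at most $B$, we construct a randomly weighted estimator of the mean, together with a covariance estimator. The covariance is inflated by at most $1+\varepsilon$ with high probability, and the Studentized estimator is within $Cd\exp(-c\varepsilon^3n/B^2)$ of $N(0,I)$ in total variation. For fixed $\varepsilon$ and $B^2=O(d)$, this permits $d=o(n/\log n)$. Second, for small $\varepsilon$, we prove lower bounds for all randomized estimators. They show that the dimension $n/\log n$ is optimal and that, for $B\ge4$ and $\varepsilon^3n\ge B^2$, the exponent is optimal up to a factor of order $\log(1/\varepsilon)$. Third, we apply the results to weighted least squares with estimated weights, nonparametric regression, and blockwise estimating equations.

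**Key words and phrases:** Composite estimation, first-passage time, high-dimensional normal approximation, Le Cam deficiency, random weights.

## 1. Introduction

### 1.1. Motivation and existing results

Combining several estimators of one parameter is a standard way to gain efficiency (Zou and Yuan (2008); Lavancier and Rochet (2016)). Lin, Li, Wang and Zhu (2019) unified many such methods by writing $m$ initial estimators as
$$\hat\theta_{\tau_k}=\theta+b_n\xi_n(\tau_k)+\epsilon_n(\tau_k),\qquad k=1,\dots,m, \tag{1.1}$$
and estimating the intercept by weighted least squares. Their theory is asymptotic and keeps $m$ fixed. They choose $m$ empirically, and do not analyze the effect of estimating the weights.

These difficulties would disappear if the responses in (1.1) were normal with a known covariance matrix. This leads to a more basic question. Given a sample from an unknown distribution, can we produce a normal estimator of the mean vector, with a reported covariance matrix and almost no loss of efficiency? If so, how large can the dimension be?

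Two lines of work bear on this question. To compare them, let the standardized observations have norm at most $B$, with $B^2=O(d)$.

The first approximates the law of the sample mean. The bound of Bentkus (2003) for convex sets tends to zero if $d^{7/2}=o(n)$. The Wasserstein bounds of Zhai (2018) and Eldan, Mikulincer and Zhai (2020) yield total variation bounds after a little normal noise is added. They require $d^2=o(n)$, up to logarithms. Larger dimensions are possible for special sets, such as rectangles (Chernozhukov, Chetverikov and Kato (2017)), or for distributions satisfying a Poincaré inequality (Courtade, Fathi and Pananjady (2019)). All these errors are polynomial in $n$, as are the coverage errors of Edgeworth corrections and batching (Hall and Jing (1995); He and Lam (2021)). Nonasymptotic confidence sets (Ramdas and Martinez-Taboada (2026)) address coverage rather than the law of an estimator.

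The second line transforms the data by randomization. Brown and Low (1996) and Grama and Nussbaum (2002) compared smooth regression models having specified error laws with Gaussian models. Carter (2002) obtained an error of order $d\log d/\sqrt n$ for multinomial models with comparable cell probabilities. Brennan, Bresler and Huleihel (2018) and Lou, Bresler and Pananjady (2024) transformed specified families into normal ones with very small errors, at a logarithmic loss of signal.

### 1.2. The contributions of this study

We give each observation a random weight, derived from the time at which a Brownian motion meets a sloping line. We then add normal noise whose covariance depends on the weights. The resulting estimator has four main properties.

1. (*Generality*) It applies to i.i.d. data with bounded standardized norm, including lattice data. The distribution, its covariance, and the bound $B$ need not be known.

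2. (*Accuracy*) With covariance inflation $1+\varepsilon$, its Studentized law is within $Cd\exp(-c\varepsilon^3n/B^2)$ of the standard normal law, uniformly over all Borel sets. Thus any procedure for a normal mean with known covariance keeps its error probabilities, up to this amount.

3. (*Dimension*) For fixed $\varepsilon$ and $B^2=O(d)$, the error is smaller than every power of $n$ when $d=o(n/\log n)$. To our knowledge, earlier total variation bounds for this class, with bounded inflation, do not go beyond dimension $\sqrt n$.

4. (*Optimality*) For small fixed $\varepsilon$ and $B^2=Ad$ with fixed $A\ge16$, every estimator fails for some distribution when $d\log n/n\to\infty$. For fixed $d$ and $B\ge4$, accuracy beyond every power of $n$ costs an inflation of $n^{-1/3}$, up to a logarithmic factor.

Several ingredients are familiar. A Poisson number of factors is used to estimate an exponential without bias, as in Beskos et al. (2006). Completing a variance with independent noise is a device from martingale limit theory (Bolthausen (1982)), and the pilot sample follows Stein (1945). Signed kernels appear in Lou, Bresler and Pananjady (2024), and Klartag and Sodin (2012) showed that random weights can improve the Berry–Esseen rate. The new ingredient is the weight distribution. It gives a Skorokhod-type embedding of the signed functional $h\mapsto h(0)+h'(0)$, and thereby reduces the problem to one dimension.

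Section 2 gives the construction and its properties, and Section 3 treats three examples. The proofs are collected in the Supplementary Material at the end.

## 2. A Framework for Randomly Weighted Composition

Throughout, $|\cdot|$ is the Euclidean norm, $\preceq$ is the semidefinite order, $\mathcal L$ denotes a law, and $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The positive constants $c$ and $C$ are absolute and may change from line to line.

### 2.1. Models and estimators

Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with mean $\mu$. Choose a model-independent parameter $0<\tau\le1/8$, and put $u=1/(1-\tau)$. Let $\Lambda$ have the generalized inverse Gaussian density
$$g(t)=\frac{u^2}{\sqrt{2\pi t^5}}\exp\Big\{-\frac{(u-\tau t)^2}{2t}\Big\},\quad t>0,\qquad\text{and put}\qquad w=u-\tau\Lambda. \tag{2.1}$$
Let $(w_i,\Lambda_i)$ be copies of $(w,\Lambda)$, let $N$ be Poisson with mean $\lambda$, and let $Z\sim N(0,I)$. These variables are independent of each other and of the data.

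**Case 1.** (A center $a$ and a positive definite matrix $V$ are given.) Define
$$R=V-\frac1\lambda\sum_{i=1}^N\Lambda_i(X_i-a)(X_i-a)^T,\qquad
\tilde\mu=a+\frac1\lambda\sum_{i=1}^Nw_i(X_i-a)+\frac{R^{1/2}Z}{\sqrt\lambda}. \tag{2.2}$$
If $R$ is not positive semidefinite, set $\tilde\mu=a$.

**Case 2.** (Only $X_1,\dots,X_n$ are given.) For $0<\varepsilon\le1$, put $\tau=\varepsilon/22$ and $n_0=\lceil\tau n\rceil$. Let $a$ and $\hat\Sigma$ be the sample mean and covariance matrix, with divisor $n_0$, of the first $n_0$ observations. Put
$$\lambda=(1-3\tau)n,\qquad V=\hat\Sigma/(1-7\tau),\qquad \hat S=V/\lambda, \tag{2.3}$$
and apply (2.2) to the remaining observations. If $\hat\Sigma$ is singular, use $V=I$. If $N>n-n_0$, set $\tilde\mu=a$.

### 2.2. Properties

#### 2.2.1. Normality in total variation

Write $M=E(X-a)(X-a)^T$. For Case 1, we assume the following.

(C1) $|V^{-1/2}(X-a)|\le B$ almost surely, and $M\preceq(1-4\tau)V$.

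**Theorem 1.** *If* (C1) *holds and $\tau^3\lambda\ge B^2$, then the estimator* (2.2) *satisfies*
$$d_{TV}\{\mathcal L(\tilde\mu),N(\mu,V/\lambda)\}\le5\operatorname{tr}(V^{-1}M)\exp\Big(-\frac{\tau^3\lambda}{2B^2}\Big).$$

**Remark 1.** The trace is at most $B^2$, so the dimension does not enter the bound directly. The construction rests on the identity
$$E\exp(sw-s^2\Lambda/2)=1+s,\qquad s\ge-\tau. \tag{2.4}$$
Formally, each observation contributes to the moment generating function of $\tilde\mu$ a factor that is linear in that observation. Hence only the mean of the distribution survives, and the Poisson sample size turns the product into an exponential. The proof must also deal with the possibility that $R$ is indefinite.

For Case 2, we use a condition on the distribution alone.

(C2) $X$ has a positive definite covariance matrix $\Sigma$, and $|\Sigma^{-1/2}(X-\mu)|\le B$ almost surely.

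**Theorem 2.** *Under* (C2)*, the estimators in Case 2 satisfy*
$$d_{TV}\big\{\mathcal L\big(\hat S,\hat S^{-1/2}(\tilde\mu-\mu)\big),\ \mathcal L(\hat S)\otimes N(0,I)\big\}\le\delta_n:=Cd\exp(-c\varepsilon^3n/B^2). \tag{2.5}$$
*Moreover, $\Sigma/n\preceq\hat S\preceq(1+\varepsilon)\Sigma/n$ with probability at least $1-\delta_n$.*

**Remark 2.** (*Unbounded data.*) Let $X^\circ=\Sigma^{-1/2}(X-\mu)$. Suppose that $\pi_B=P(|X^\circ|>B)\le1/8$ and $E[X^\circ X^{\circ T};|X^\circ|>B]\preceq I/2$. Given $|X^\circ|\le B$, the mean of $X^\circ$ has norm at most $\sqrt{\pi_B}/(1-\pi_B)$, by the Cauchy–Schwarz inequality. The conditional covariance then lies between $I/4$ and $I/(1-\pi_B)$, so the conditional law satisfies (C2) with $4B$.

Applying Theorem 2 to that law gives (2.5), with different constants and an additional term $C(n\pi_B)^{1/2}$. For uniformly sub-Gaussian $X^\circ$, we may take $B^2$ of order $d+\log n$. For fixed $\varepsilon$, the error again tends to zero when $d=o(n/\log n)$.

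#### 2.2.2. Optimality

Let $\mathcal P(d,B)$ consist of the distributions on $\mathbb R^d$ with $\operatorname{Cov}(X)\preceq I$ and $|X-\mu|\le B$ almost surely. Define
$$\Delta=\inf_{\hat\mu}\sup_{P\in\mathcal P(d,B)}d_{TV}\big\{\mathcal L_P(\hat\mu),N(\mu,(1+\varepsilon)I/n)\big\},$$
where the infimum is over all randomized estimators based on $n$ observations. This is the Le Cam deficiency of the sample relative to the inflated normal model. Put
$$\kappa=\varepsilon^3n/B^2,\qquad d_*=\min(d,B^2).$$

**Theorem 3.** (1) *If $0<\varepsilon\le1$ and $B\ge1$, then $\Delta\le Cd_*e^{-c\kappa}$. This bound holds for the estimator in Case 2 with $V$ replaced by $(1+\varepsilon)(\lambda/n)I$.*

(2) *There is an absolute constant $\varepsilon_0>0$ such that, if $0<\varepsilon\le\varepsilon_0$, $B\ge4$, and $\kappa\ge1$, then*
$$\Delta\ge\max\big\{\varepsilon^{C\kappa},\ 1-\varepsilon^{-C\kappa}/d_*\big\}.$$

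**Remark 3.** In the range of part (2), an error $\Delta\le\delta\le1/2$ is
$$\text{attained if }\ n\ge\frac{CB^2\log(d_*/\delta)}{\varepsilon^3},\qquad\text{and only if }\ n\ge\frac{cB^2\log(d_*/\delta)}{\varepsilon^3\log(1/\varepsilon)}.$$
The dependence on $B$, $d$, and $\delta$ is therefore sharp, as is the power of $\varepsilon$. We have not closed the gap of $\log(1/\varepsilon)$.

### 2.3. Choices of the dimension and of ε

**Corollary 1.** *Let $n\to\infty$.*

(1) *Fix $0<\varepsilon\le\varepsilon_0$ and $A\ge16$, and let $B^2=Ad$. If $d\log n/n\to0$, then $\Delta=O(n^{-K})$ for every $K$. If $d\log n/n\to\infty$, then $\Delta\to1$.*

(2) *Fix $d$ and $B\ge4$, and let $\varepsilon=\varepsilon_n\in(0,1]$. If $n\varepsilon_n^3/\log n\to\infty$, then $\Delta=O(n^{-K})$ for every $K$. If $n\varepsilon_n^3$ is bounded, then $\Delta\ge n^{-K}$ for some $K$ and all large $n$.*

Thus, in fixed dimension, normality to all polynomial orders is compatible with a vanishing inflation. Its price is about $n^{2/3}$ observations. The constants in (2.3) were chosen to simplify the proofs, and we make no claim about performance in small samples.

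## 3. Examples

### 3.1. Weighted least squares with estimated weights

Suppose that the $m$ initial estimators are the coordinates of an average of i.i.d. vectors $X_i\in\mathbb R^m$. Examples are kernel density estimators at $m$ bandwidths, and arbitrary estimators averaged over independent batches of equal size. Nonlinear estimators computed from the full sample are not covered. As in (1.1), write
$$EX=D\gamma+e_n.$$
Here $D$ is a known $m\times k$ matrix of rank $k<m$, the target $\theta$ is the first coordinate of $\gamma$, and $e_n$ is the unmodeled bias. With $\tilde\mu$ and $\hat S$ from Case 2, put
$$\tilde\gamma=(D^T\hat S^{-1}D)^{-1}D^T\hat S^{-1}\tilde\mu,\qquad \hat s^2=[(D^T\hat S^{-1}D)^{-1}]_{11},\qquad Q=|\hat S^{-1/2}(\tilde\mu-D\tilde\gamma)|^2.$$
Let $v^*=n^{-1}[(D^T\Sigma^{-1}D)^{-1}]_{11}$ be the variance obtained with the optimal weights.

**Theorem 4.** *Under* (C2) *with $d=m$, the law of $((\tilde\gamma_1-\theta)/\hat s,\,Q)$ is within $2\delta_n+\sqrt n\,|\Sigma^{-1/2}e_n|$ of $N(0,1)\otimes\chi^2_{m-k}$ in total variation. With probability at least $1-\delta_n$, we have $v^*\le\hat s^2\le(1+\varepsilon)v^*$.*

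For fixed $\varepsilon$, $B^2=O(m)$, and $e_n=0$, any $m=o(n/\log n)$ is therefore allowed. The usual confidence interval and lack-of-fit test are then accurate beyond every power of $n$, although the weights are estimated.

### 3.2. Nonparametric regression

Consider i.i.d. observations from $Y=f(U)+e$, where the law of $U$ is known and $E(e|U)=0$. Let $\phi_1,\dots,\phi_d$ be orthonormal under that law, and put $\theta_j=Ef(U)\phi_j(U)$. Let $0<\varepsilon\le1$.

(C3) For a known $\sigma$ and some $A\ge1$, $\operatorname{Var}(e|U)\le\sigma^2$, $|e|\le A\sigma$, and $\sum_j\phi_j^2\le Ad$. A function $f_0$ with $\|f-f_0\|_\infty\le\sigma\sqrt\varepsilon$ is given.

**Theorem 5.** *Under* (C3)*, there is a randomized estimator whose law is within $Cd\exp(-c_A\varepsilon^3n/d)$, in total variation, of the law of*
$$\theta_j+(1+\varepsilon)\sigma n^{-1/2}Z_j,\qquad j=1,\dots,d.$$
*Here the $Z_j$ are independent $N(0,1)$, and $c_A>0$ depends only on $A$.*

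**Remark 4.** For fixed $\varepsilon$ and $A$, this produces $o(n/\log n)$ coordinates of the white noise model from data with unknown, heteroscedastic, and possibly discrete errors. The function $f_0$ may come from an independent pilot sample, and no other regularity of $f$ is used. Unlike asymptotic equivalence, the comparison goes in one direction and inflates the noise slightly.

### 3.3. Blockwise estimating equations

Let $Y_1,\dots,Y_n$ be stationary with absolute regularity coefficients $\beta(\cdot)$, and let $E\psi(Y_1;\theta_0)=0\in\mathbb R^d$. Form $q$ blocks of length $l$, separated by gaps of length $l'$. Applying Case 2 to the block sums of $\psi(Y_t;\theta)$ gives $\tilde\mu(\theta)$ and $\hat S(\theta)$.

Suppose that $|\psi(Y_1;\theta_0)|\le B_0$, and that a block sum at $\theta_0$ has covariance at least $lI$. Then (C2) holds with $B^2=lB_0^2$. The blocks are within $q\beta(l')$ of independent blocks in total variation (Yu (1994)). By Theorem 2, the region
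$$\{\theta:\ |\hat S(\theta)^{-1/2}\tilde\mu(\theta)|^2\le\chi^2_{d,1-\alpha}\}$$
has coverage error at most $Cd\exp\{-c\varepsilon^3q/(lB_0^2)\}+q\beta(l')$.

Under geometric mixing, take $l'=\lceil\log^2n\rceil$ and $l=\lceil\log^3n\rceil$. For fixed $\varepsilon$, $B_0^2=O(d)$, and $d=o(n/\log^7n)$, the error is smaller than every power of $n$.

## Supplementary Material

Let $p_t$ denote the $N(0,t)$ density. We use the following published facts.

(F1) (Karatzas and Shreve (1991).) For $x,b>0$, the time at which standard Brownian motion first meets the line $x-bt$ has the probability density
$$f_{x,b}(t)=x(2\pi t^3)^{-1/2}\exp\{-(x-bt)^2/(2t)\}.$$
If the motion is conditioned to end at time $T$ at distance $\zeta>0$ below the line, it avoids the line with probability $1-e^{-2x\zeta/T}$.

(F2) (Tropp (2012).) Independent symmetric random matrices satisfy $E\operatorname{tr}\exp(\sum A_i)\le\operatorname{tr}\exp(\sum\log Ee^{A_i})$. If they are $d\times d$, with $0\preceq A_i\preceq B^2I$ and $EA_i=I$, then for $0<\tau\le1$,
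$$P\Big(\Big\|k^{-1}\sum_{i\le k}A_i-I\Big\|_{op}>\tau\Big)\le2d\,e^{-k\tau^2/(3B^2)}.$$

(F3) (Pinelis (1994).) Independent centered vectors with $|X_i|\le B$ satisfy $P(|k^{-1}\sum_{i\le k}X_i|>t)\le2e^{-kt^2/(2B^2)}$.

(F4) (Le Cam (1986), Chapter 2.) For dominated experiments $(P_\theta)$ and $(Q_\theta)$ on Euclidean spaces, the deficiency $\inf_K\sup_\theta d_{TV}(KP_\theta,Q_\theta)$ over Markov kernels equals the supremum of the Bayes risk in the first experiment minus that in the second. The supremum is over finitely supported priors, finite action sets, and losses with values in $[0,1]$.

### S1. The weight distribution

**Lemma 1.** (a) *The function $g$ is a probability density,* (2.4) *holds, and*
$$Ee^{s\Lambda}-1\le u^2s,\qquad0\le s\le\tau^2/2.$$

(b) *Let $T\ge\tau^{-2}$, and let $h:\mathbb R\to[0,1]$ be measurable. For $0\le t<T$, put $H(v,t)=\int h(z)p_{T-t}(z-v)\,dz$. Then*
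$$\big|H(0,0)+\partial_vH(0,0)-E[H(w,\Lambda);\Lambda<T]\big|+P(\Lambda\ge T)\le3T^{-3/2}e^{-\tau^2T/2}.$$

*Proof.* (a) Direct differentiation gives
$$-\partial_xf_{x,b}(t)=(x/t-1/x-b)f_{x,b}(t). \tag{S.1}$$
Because $\int f_{x,b}=1$, it follows that $\int(x/t)f_{x,b}(t)\,dt=1/x+b$. This extends to $b=0$ by dominated convergence. Now
$$g(t)\exp\{s(u-\tau t)-s^2t/2\}=(u/t)f_{u,\tau+s}(t),$$
and $1/u+\tau=1$. This proves (2.4), and $s=0$ shows that $g$ is a density.

Taking $s=-\tau$ in (2.4) gives $Ee^{\tau^2\Lambda/2}=e^{u\tau}/(1+u\tau)$. Since $e^x/(1+x)\le1+x^2/2$ on $[0,1]$, the stated inequality holds at $s=\tau^2/2$. Convexity gives it on the whole interval.

(b) Start a Brownian motion at $v<u$, and decompose its path at the first meeting with the line $u-\tau t$. Write $\zeta=u-\tau T-z$. By (F1) and the strong Markov property,
$$H(v,0)=\int_0^Tf_{u-v,\tau}(t)H(u-\tau t,t)\,dt+\int_{\zeta>0}h(z)p_T(z-v)\{1-e^{-2(u-v)\zeta/T}\}\,dz.$$
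Apply $1+\partial_v$ at $v=0$. Dominated convergence justifies differentiation under both integrals. By (S.1) and $1/u+\tau=1$, the first-passage density becomes $(u/t)f_{u,\tau}(t)=g(t)$. Therefore
$$H(0,0)+\partial_vH(0,0)=E[H(w,\Lambda);\Lambda<T]+\int_{\zeta>0}h(z)r(z)\,dz,$$
where, with $s=u\zeta/T$,
$$r(z)=p_T(z)\Big[\frac{1-s-(1+s)e^{-2s}}u+\frac uT(1-e^{-2s})\Big].$$

We have $|1-s-(1+s)e^{-2s}|=2e^{-s}\int_0^st\sinh t\,dt\le2s^3/3$. Because $\tau T\ge8>u$, we also have $p_T(z)\le p_T(\zeta)e^{u\tau-\tau^2T/2}$. Put
$$L=(2\pi)^{-1/2}u^2e^{u\tau}T^{-3/2}e^{-\tau^2T/2}.$$
Then
$$\int_{\zeta>0}|r(z)|\,dz\le u^2e^{u\tau-\tau^2T/2}\int_0^\infty\Big(\frac{2\zeta^3}{3T^3}+\frac{2\zeta}{T^2}\Big)p_T(\zeta)\,d\zeta=\frac{10}3L.$$
From (2.1), $P(\Lambda\ge T)\le2L/3$. Finally, $u\le8/7$ and $u\tau\le1/7$ give $4(2\pi)^{-1/2}u^2e^{u\tau}<3$. ∎

### S2. Proof of Theorem 1

The law of (2.2) is affine equivariant, so take $a=0$ and $V=I$. Put
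$$y_i=X_i/\sqrt\lambda,\qquad b=B/\sqrt\lambda,\qquad\nu=\lambda Ey_1=\sqrt\lambda\,\mu,\qquad\kappa_0=\tau^3/b^2\ge1.$$
Let $(N_t)$ be a Poisson process of rate $\lambda$ with $N_1=N$, and define
$$x_t=\sum_{i\le N_t}w_iy_i,\qquad R_t=I-\sum_{i\le N_t}\Lambda_iy_iy_i^T.$$
Let $\sigma$ be the first time at which $R_t\succeq\tau I$ fails.

*Step 1: the probability that $\sigma\le1$.* Put $s=\tau^2/(2b^2)$ and $A_i=s\Lambda_iy_iy_i^T$. These matrices have rank at most one, and $s|y_i|^2\le\tau^2/2$. Lemma 1(a) therefore gives $Ee^{A_1}-I\preceq su^2M/\lambda$. Apply (F2) given $N$, and then average over $N$, to obtain
$$E\operatorname{tr}e^{s(I-R_1)}\le\operatorname{tr}\exp\{\lambda(Ee^{A_1}-I)\}\le\operatorname{tr}e^{su^2M}.$$
The eigenvalues of $M$ lie in $[0,1-4\tau]$, and $u^2(1-4\tau)\le1-2\tau$. By convexity,
$$\operatorname{tr}(e^{su^2M}-I)\le\frac{\operatorname{tr}M}{1-4\tau}\{e^{s(1-2\tau)}-1\}.$$
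If $\sigma\le1$, the positive semidefinite matrix $I-R_1$ has an eigenvalue above $1-\tau$. As in intrinsic-dimension bounds (Tropp (2015)), apply Markov's inequality to $\operatorname{tr}(e^{s(I-R_1)}-I)$. This gives
$$P(\sigma\le1)\le2\operatorname{tr}(M)\frac{e^{s(1-2\tau)}-1}{e^{s(1-\tau)}-1}\le2\operatorname{tr}(M)e^{-\kappa_0/2}. \tag{S.2}$$

*Step 2: one observation.* Fix a Borel set $A$. Put $G(x,R)=P(x+R^{1/2}Z\in A)$ if $R\succeq0$, and $G(x,R)=1_A(0)$ otherwise. For $R\succeq\tau I$, the function $G$ is smooth in $x$, with a uniformly bounded gradient. For such $R$ and a fixed $y$ with $|y|\le b$, define
$$\mathcal D(x,R,y)=EG(x+wy,R-\Lambda yy^T)-G(x,R)-y^T\nabla_xG(x,R).$$
This vanishes at $y=0$. For $y\ne0$, put $T=\tau/|y|^2$. Then $T\ge\kappa_0/\tau^2$ and $R-Tyy^T\succeq0$.

Apply Lemma 1(b) with $h(z)=G(x+zy,R-Tyy^T)$. Addition of independent normal vectors shows that
$$H(v,t)=G(x+vy,R-tyy^T),\qquad0\le t<T.$$
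Since $0\le G\le1$ and $T^{-3/2}\le|y|^2\kappa_0^{-1/2}$, we obtain
$$|\mathcal D(x,R,y)|\le3|y|^2e^{-\kappa_0/2}. \tag{S.3}$$

*Step 3: accumulation.* Put $\Gamma_t=G(x_t+(1-t)\nu,R_t)$. Then $\Gamma_0=N(\nu,I)(A)$ and $E\Gamma_1=P(\sqrt\lambda\,\tilde\mu\in A)$. Before $\sigma$, the derivative of $\Gamma_t$ between jumps is $-\lambda(Ey_1)^T\nabla_xG$. Compensating the jumps gives
$$E\Gamma_{\sigma\wedge1}-\Gamma_0=\lambda E\int_0^{\sigma\wedge1}\mathcal D\big(x_t+(1-t)\nu,R_t,y\big)\,dt,$$
where $y$ is an independent copy of $y_1$. Because $\lambda E|y|^2=\operatorname{tr}M$, (S.3) bounds the absolute value of this expression by $3\operatorname{tr}(M)e^{-\kappa_0/2}$.

Finally, $|E\Gamma_1-E\Gamma_{\sigma\wedge1}|\le P(\sigma\le1)$. Use (S.2) and take the supremum over $A$. ∎

### S3. Proofs of Theorem 2 and Theorem 3(1)

In both statements $B\ge1$. We may assume that $\varepsilon^3n/B^2$ exceeds a large absolute constant, because otherwise the bounds are trivial. Then $n-n_0\ge\lambda+\tau n$, and the Poisson tail bound gives
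$$P(N>n-n_0)\le e^{-\tau^2n/2}.$$
At this cost, we may suppose that unlimited observations follow the pilot sample.

For Theorem 2, the conditions to be checked are affine invariant, so take $\mu=0$ and $\Sigma=I$. By (F2) and (F3), outside an event of probability $Cd\exp(-c\tau^3n/B^2)$,
$$|a|^2\le\tau,\qquad(1-\tau)I\preceq n_0^{-1}\sum_{i\le n_0}X_iX_i^T\preceq(1+\tau)I.$$
These inequalities imply $(1-2\tau)I\preceq\hat\Sigma\preceq(1+\tau)I$. Hence $V\succeq I$ and
$$M=I+aa^T\preceq(1+\tau)I\preceq(1-4\tau)V.$$
Thus (C1) holds with $2B$, and $\operatorname{tr}(V^{-1}M)\le d$. Theorem 1, applied given the pilot sample, proves (2.5). On the same event,
$$I\preceq n\hat S\preceq(1-11\tau)^{-1}I\preceq(1+\varepsilon)I.$$

For Theorem 3(1), only the event $|a-\mu|^2\le\tau$ is needed, and (F3) bounds its complement without a dimension factor. Here $V=(1+22\tau)(1-3\tau)I$ with $\tau\le1/22$. On this event, $M\preceq(1+\tau)I\preceq(1-4\tau)V$, so (C1) holds with $2B$. Also, $\operatorname{tr}(V^{-1}M)\le d_*+\tau\le2d_*$. Theorem 1 completes the proof. ∎

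### S4. A lower bound for one binomial count

**Lemma 2.** *Let $\varepsilon>0$ be below a sufficiently small absolute constant. Let $m$ be an integer with $\eta=m\varepsilon^3\ge1$, and let $3m/16\le v\le(3/16+\varepsilon)m$. If $Y$ is a randomized function of $K\sim\mathrm{Bin}(m,p)$, then*
$$\delta:=\sup_{1/4-\varepsilon\le p\le1/4}d_{TV}\{\mathcal L_p(Y),N(mp,v)\}\ge\varepsilon^{C\eta}.$$

*Proof.* We show that normality of $Y$ would force the characteristic function of $W=Y-K$ to violate positive definiteness. Assume that $\delta\le1/2$. Put $p_0=1/4-\varepsilon/2$ and $t_0=\varepsilon^{3/2}$. For complex $z$ with $|z|\le200\varepsilon$, define
$$A(z)=1-p_0+p_0e^{-z},\qquad p(z)=p_0e^{-z}/A(z),$$
$$\psi(z)=m\log A(z)+mzp(z)+vz^2/2.$$

*Step 1: the characteristic function of $W$.* Fix a real $t$ with $|t|\le t_0$. The function $F(p)=E_pe^{itY}$ is a polynomial in $p$, and the binomial formula gives
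$$E_{p_0}e^{itW}=A(it)^mF(p(it)).$$
Consider $F(p)-\exp(itmp-vt^2/2)$ on the disc $|p-p_0|\le2t_0$. Its modulus is at most $2\delta$ on the real diameter. Throughout the disc, it is at most
$$(|p|+|1-p|)^m+e^{m|t||\operatorname{Im}p|}\le e^{C\eta},$$
because $|p|+|1-p|\le1+C(\operatorname{Im}p)^2$ there.

The two-constants theorem on each half-disc bounds this modulus by $(2\delta)^ce^{C\eta}$ when $|p-p_0|\le t_0$. Since $|p(it)-p_0|\le t_0$ and $|A(it)|\le1$,
$$|E_{p_0}e^{itW}-e^{\psi(it)}|\le(2\delta)^ce^{C\eta},\qquad|t|\le t_0. \tag{S.4}$$

*Step 2: a negative quadratic form.* Write $p=p(z)$. From $p'=-p(1-p)$ and $(\log A)'=-p$, we obtain
$$\psi'(z)=z\{v-mp(1-p)\},\qquad\psi''(z)=v-mp(1-p)+mz(1-2p)p(1-p).$$
Hence $|\psi'|\le Cm\varepsilon^2$ and $|\psi|\le C\eta$ for $|z|\le200\varepsilon$. At $z_*=-16\varepsilon$, we have $p(z_*)=1/4+5\varepsilon/2+O(\varepsilon^2)$. Therefore
$$\psi''(z_*)\le m\{-7\varepsilon/4+O(\varepsilon^2)\}\le-m\varepsilon.$$
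Define the linear functional
$$Lh=\varepsilon\{h'(-8\varepsilon)-\psi'(z_*)h(-8\varepsilon)\}.$$
Applying $L$ in both variables to $e^{\psi(z+z')}$ gives
$$\varepsilon^2\psi''(z_*)e^{\psi(z_*)}\le-e^{-C\eta}. \tag{S.5}$$

*Step 3: transfer to the imaginary axis.* Let $z_j=ijt_0/J$ for $0\le j\le J$. Let $\ell_j$ be the Lagrange basis polynomials at these nodes, and put $a_j=L\ell_j$.

Suppose that $h$ is analytic on $|z|\le100\varepsilon$, with $|h|\le1$. Hermite's remainder formula bounds its interpolation error on $|z|\le9\varepsilon$ by $(100/91)(10/99)^{J+1}\le9^{-J}$. Cauchy's estimate then gives
$$|Lh|\le C\eta,\qquad\Big|Lh-\sum_ja_jh(z_j)\Big|\le C\eta\,9^{-J}.$$
Since $L$ has real coefficients and is evaluated at a real point, the same holds with $\bar a_j$ and $\bar z_j$.

Apply these bounds in each variable of $e^{\psi(z+z')}$. Replacing $L$ by the two finite sums changes (S.5) by at most $C\eta^29^{-J}e^{C\eta}$. With $J=\lceil C_1\eta\rceil$ and $C_1$ a large absolute constant, it follows that
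$$\operatorname{Re}\sum_{j,l}a_j\bar a_le^{\psi(z_j+\bar z_l)}\le-e^{-C\eta}. \tag{S.6}$$

On $|z|\le9\varepsilon$, we have $|\ell_j(z)|\le(10\varepsilon J/t_0)^J/\{j!(J-j)!\}$. Consequently,
$$\sum_j|a_j|\le C\eta(20e\,\varepsilon/t_0)^J\le\varepsilon^{-C\eta}.$$
On the other hand,
$$\sum_{j,l}a_j\bar a_lE_{p_0}e^{(z_j+\bar z_l)W}=E_{p_0}\Big|\sum_ja_je^{z_jW}\Big|^2\ge0.$$
Each $z_j+\bar z_l$ has the form $it$ with $|t|\le t_0$. Comparison with (S.4) and (S.6) yields
$$e^{-C\eta}\le\varepsilon^{-C\eta}(2\delta)^ce^{C\eta},$$
which proves the lemma. ∎

### S5. Proof of Theorem 3(2)

*Step 1: a submodel.* Put
$$\rho=12/B^2,\qquad\gamma=4/\sqrt{3\rho},\qquad k=\min(d,\lfloor1/\rho\rfloor)\ge d_*/24.$$
Each observation receives label $j\in\{1,\dots,k\}$ with probability $\rho$, and otherwise equals zero. Given label $j$, it equals $\gamma(\xi-1/4)$ times the $j$th unit vector, where $\xi$ is Bernoulli with parameter $p_j\in[1/4-\varepsilon,1/4]$.

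The matrix $EXX^T$ is diagonal, with nonzero entries $\rho\gamma^2(1/16+p_j/2)\le1$. Also, $|X|\le B/2$. Hence these laws belong to $\mathcal P(d,B)$, and $\mu_j=\rho\gamma(p_j-1/4)$.

Let $m=\lceil(1+\varepsilon)n\rho\rceil$. Since $n\rho=12\kappa/\varepsilon^3$, we have $m\le(1+2\varepsilon)n\rho$ and $12\kappa\le m\varepsilon^3\le36\kappa$. The map $x\mapsto m\{1/4+x/(\rho\gamma)\}$ sends $N(\mu_j,(1+\varepsilon)/n)$ to $N(mp_j,v)$, where
$$v=\frac{3(1+\varepsilon)m^2}{16n\rho}\in\Big[\frac{3m}{16},\Big(\frac3{16}+\varepsilon\Big)m\Big].$$
By Lemma 2, the deficiency of the binomial experiment relative to this normal experiment is at least $\delta_1=\varepsilon^{C_2\kappa}$, for an absolute constant $C_2$.

Put $\alpha=\delta_1/8$, and let $n_j$ count the labels equal to $j$. If $\varepsilon_0$ is small enough, Chernoff's inequality gives
$$P(n_j>m)\le e^{-\varepsilon^2n\rho/3}=e^{-4\kappa/\varepsilon}\le\alpha. \tag{S.7}$$

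*Step 2: one coordinate.* Fix $p_j=1/4$ for $j>1$. From a $\mathrm{Bin}(m,p_1)$ count, we can generate $m$ independent Bernoulli variables by sufficiency. We can then generate the entire sample, unless $n_1>m$. Apply any estimator to this sample and keep its first coordinate. Step 1 gives
$$\Delta\ge\delta_1-\alpha\ge\varepsilon^{C\kappa}.$$

*Step 3: many coordinates.* By (F4), there are a prior for $p$ and a loss in $[0,1]$ whose binomial and normal Bayes risks satisfy $r_B-r_N\ge6\alpha$. Draw the $p_j$ independently from this prior. Apply the normal Bayes rule to each of the first $k$ coordinates of a vector, and let $\bar L$ be the average loss.

If the vector has conditional law $N(\mu,(1+\varepsilon)I/n)$, the losses are i.i.d. with mean $r_N$. Chebyshev's inequality gives
$$P(\bar L>r_N+\alpha)\le1/(4k\alpha^2). \tag{S.8}$$

Now let the vector be any estimator $\hat\mu$. Generate the data from the labels and from one Bernoulli sequence for each coordinate. Condition on the labels, the first $\max(m,n_j)$ terms of the $j$th sequence for every $j$, and the randomization of $\hat\mu$. This determines $\hat\mu$. The $p_j$ remain independent, so the losses are conditionally independent.

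Let $r_j$ be the minimal posterior risk given the first $m$ terms of the $j$th sequence. The $r_j$ are i.i.d. in $[0,1]$, with mean $r_B$. The conditional mean of the $j$th loss is at least $r_j-1\{n_j>m\}$. These indicators have nonpositive covariances, because multinomial counts are negatively associated (Joag-Dev and Proschan (1983)).

Apply Chebyshev's inequality to the average of the losses conditionally, and to the averages of the $r_j$ and of the indicators unconditionally. Using (S.7), we find that, with probability at least $1-3/(4k\alpha^2)$,
$$\bar L\ge r_B-4\alpha\ge r_N+2\alpha.$$
The maximal total variation error of $\hat\mu$ is at least its average under the prior. Comparison with (S.8) therefore yields
$$\Delta\ge1-\frac1{k\alpha^2}\ge1-\frac{\varepsilon^{-C\kappa}}{d_*}.\qquad∎$$

### S6. Proofs of Corollary 1 and Theorems 4 and 5

*Corollary 1.* The upper bounds follow from Theorem 3(1). For the lower bounds, note that $\Delta$ is nondecreasing in $B$. It is also nonincreasing in $\varepsilon$, because independent normal noise can be added.

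In part (1), replace $B^2$ by $\min(B^2,\varepsilon^3n)$. Then $1\le\kappa=o(\log n)$, and $d_*\ge n/\log n$ for large $n$. Theorem 3(2) gives $\Delta\to1$. In part (2), increase $\varepsilon_n$ to $(C'/n)^{1/3}$, with a fixed $C'\ge B^2$. Then $\kappa\ge1$ is constant, and $\Delta\ge(C'/n)^{C\kappa/3}$. ∎

*Theorem 4.* By Theorem 2, at a cost of $\delta_n$ we may suppose that $\tilde\mu$ is $N(D\gamma+e_n,\hat S)$ given $\hat S$. When $\hat S\succeq\Sigma/n$, this law is within $\sqrt n\,|\Sigma^{-1/2}e_n|$ of $N(D\gamma,\hat S)$. Under the latter law, the two statistics have exactly the stated distribution. The bounds on $\hat s^2$ follow because $S\mapsto(D^TS^{-1}D)^{-1}$ is homogeneous of degree one and preserves the semidefinite order. ∎

*Theorem 5.* Let $\phi=(\phi_1,\dots,\phi_d)^T$ and
$$X=\frac{\phi(U)\{Y-f_0(U)\}}{\sigma\sqrt{1+\varepsilon}}.$$
By (C3), $EXX^T\preceq I$ and $|X-EX|^2\le4A(A+1)^2d$. Apply the estimator of Theorem 3(1), multiply it by $\sigma\sqrt{1+\varepsilon}$, and add the known coefficients of $f_0$. ∎
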